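# THE LENGTH OF UNIVARIATE RIESZ ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A continuous piecewise linear function is a supremum of infima of its affine components. For functions of one variable with at most $p$ components, $p$ large, we show that $p^2\,2^{-(\log p)^c}$ infima always suffice, where $c>0$ is an absolute constant. This is best possible apart from the value of $c$, which cannot exceed $1/2$. The same bound holds for the length of a monotone path in an arrangement of $p$ lines.

## 1. INTRODUCTION

Suppose that the regression of $Y$ on an observed variable $X$ is continuous and piecewise linear, with distinct affine components $f_1,\dots,f_p$. It can then be written as a *Riesz estimator*

$$\widehat Y=\bigvee_{j\in J}\bigwedge_{i\in E_j}f_i\circ X. \tag{$\mathcal R$}$$

We call $|J|$ the **length** of the representation and ask how large it has to be.

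The existence of $(\mathcal R)$ is the fundamental result of Aliprantis, Harris, and Tourky (2004, Theorems 4.14 and 4.15), who build on Ovchinnikov (2002). Their construction uses one infimum for each cell cut out by the equations $f_i=f_j$. In one variable this gives length at most $\binom p2+1$. We prove that, in one variable and for large $p$, the worst-case minimal length $\tau(p)$ satisfies

$$p^2\,2^{-C\sqrt{\log p}}\ \le\ \tau(p)\ \le\ p^2\,2^{-(\log p)^c},$$

with absolute constants $c,C>0$. The upper bound is the contribution of this paper. We do not determine the best $c$, and we obtain no new bound on the length in two or more variables.

The graph of a univariate piecewise linear function is a monotone path in the arrangement of its components. The maximal number of turns of such a path has a long history. Matoušek (1991) obtained the lower bound $\Omega(p^{5/3})$, and Radoičić and Tóth (2003) obtained $\Omega(p^{7/4})$. Balogh, Regev, Smyth, Steiger, and Szegedy (2004) reached $p^22^{-O(\sqrt{\log p})}$, and our lower bound is deduced from theirs. Pinchasi and Rote (2009) showed that the problem is equivalent to one on antichains of linearly separable sets. Zanotti (2025) used it to count the pieces of piecewise linear functions. The published upper bounds that we know of are of order $p^2$. We show that a loss of the kind present in the construction of Balogh et al. is unavoidable.

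The proof has three parts. First, a function with nearly $p^2$ corners has many corners lined up along three almost parallel families of lines. Second, by estimating a random corner from a noisy observation, we show that such a set fills the plane on a few intervals of scales and does not branch at the other scales. Third, since the corners lie on a graph, each long interval of the first kind forces many lines to cross at a small angle. This restricts the set of branching scales so severely that no such set exists.

Several ideas come from elsewhere. The dichotomy between scales is modelled on the inverse theorems of Hochman (2014) and Shmerkin (2019). Our proof of it combines heat flow, as in Carlen, Lieb, and Loss (2004), with the Hermite expansions used in the entropic central limit theorem (Barron, 1986). The resampling in Section 6 is in the spirit of Katz and Tao (1999). Lemma 3.2 is a relative of the bounds of Dumitrescu (2005) for lines with few directions.

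## 2. CROSSINGS, ENTROPY, AND CONDITIONAL EXPECTATIONS

This section fixes terminology and records two tools. We write $\log$ for the binary logarithm, $B(z,r)$ for a closed disc, and $CQ$ for the dilate of a square $Q$ by the factor $C$ about its center. All constants implied by $O(\cdot)$ are absolute.

Let $f\colon\mathbb R\to\mathbb R$ be continuous and piecewise linear with at most $p$ components. The maximal segments and rays of its graph are its **edges**, and their endpoints are its **corners**. The **lines** of $f$ are the graphs of its components. We add arbitrary non-vertical lines so that there are exactly $p$.

A **crossing** is a pair of non-parallel lines, located at their common point. It lies **over** $U\subseteq\mathbb R$ if its abscissa is in $U$. Let $N_\ell(U)$ be the number of lines crossing $\ell$ over $U$, and put $N_\ell(x,r)=N_\ell([x-r,x+r])$.

Suppose that $\ell'$ and $\ell''$ have slopes $s'$ and $s''$ and cross over $0$. A line of slope $s\ne s',s''$ that crosses $\ell'$ over $x$ crosses $\ell''$ over

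$$x\,\frac{s-s'}{s-s''}. \tag{2.1}$$

Let $\mathcal F$ be a family of lines and let $\theta>0$. A member of $\mathcal F$ is **$\theta$-sparse on $\ell$** if it crosses $\ell$ over an interval $U$ over which fewer than $\theta N_\ell(U)$ members of $\mathcal F$ cross $\ell$. The usual maximal inequality takes the following form.

**Lemma 2.1.** *At most $2\theta p$ members of $\mathcal F$ are $\theta$-sparse on a given line.*

*Proof.* Choose an interval for each sparse member and pass to a minimal subfamily with the same union. It covers no point more than twice. Now sum the defining inequalities. ■

The second tool links the entropy $H$ to estimation in Gaussian noise. Entropy is measured in nats until the end of Section 5.

**Lemma 2.2.** *Let $Z$ take finitely many values in $\mathbb R^2$, let $G$ be an independent standard Gaussian vector, and put $\Sigma_t=e^{-2t}\operatorname{Cov}(Z\mid Z+e^tG)$. Then*

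$$\int_{\mathbb R}\mathbb E\operatorname{tr}\Sigma_t\,dt=\int_{\mathbb R}\mathbb E\operatorname{tr}(\Sigma_t^2)\,dt=H(Z).$$

*Proof.* Put $C_s=\operatorname{Cov}(Z\mid \sqrt s\,Z+G)$ and $M(s)=\mathbb E\operatorname{tr}C_s$. Guo, Shamai, and Verdú (2005) proved that $H(Z)=\frac12\int_0^\infty M(s)\,ds$. Also $M'(s)=-\mathbb E\operatorname{tr}(C_s^2)$, by Payaró and Palomar (2009, Theorem 2). Substitute $s=e^{-2t}$, and integrate by parts for the second integral. The boundary terms vanish because $M$ is decreasing and integrable. ■

We also use the Besicovitch covering theorem and the Gaussian Poincaré inequality $\operatorname{Var}h(G)\le\mathbb E|\nabla h(G)|^2$.

## 3. CORNERS AND SUP-INF REPRESENTATIONS

We begin by comparing length with the number of corners.

**Lemma 3.1.** *If $f$ has $\kappa$ corners, then it has a representation $(\mathcal R)$ of length at most $\kappa+1$. If $\kappa'$ of the corners are concave, then every representation of $f$ as a finite supremum of finite infima of affine functions has length at least $\kappa'^2/(8p^2)$.*

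*Proof.* Take an edge, lying over the closed interval $U$ and on the component $g$. Put $E=\{i: f_i\ge f\text{ on }U\}$. Then $\bigwedge_{i\in E}f_i=f$ on $U$.

Let $x$ lie to the right of $b=\max U$, with $g(x)>f(x)$. Ovchinnikov's lemma (Aliprantis et al., 2004, Lemma 4.13) gives a component with $f_i(x)\le f(x)$ and $f_i(b)\ge f(b)$. Its slope is less than that of $g$, so $i\in E$. The left side is symmetric. Thus $\bigwedge_{i\in E}f_i\le f$ everywhere, and one infimum per edge suffices.

For the second claim, rank the components by slope. The *width* of a corner is the difference of the ranks of its two components. Each pair of components gives at most one corner, so at least $\kappa'/2$ concave corners have width at least $\kappa'/(2p)$.

Assign each concave corner to an infimum that agrees with $f$ just to its left. This infimum is concave and at most $f$. Hence the slope intervals of the corners assigned to it have disjoint interiors, and their widths add up to at most $2p$. The claim follows. ■

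The next lemma finds many lines that cross one another close to the graph.

**Lemma 3.2.** *For each $k$ there is $C_k$ with the following property. Let $M\ge2$, and let $U$ be the open interval below $e\ge M^{C_k}$ consecutive bounded edges. If at most $Me$ crossings lie over $U$, then $k$ of the lines carrying these edges cross pairwise over $U$.*

*Proof.* For lines carrying these edges, write $\ell\prec\ell'$ if $\ell'$ is strictly below $\ell$ at the left end of $U$ and strictly above it at the right end. This is a partial order, and we need a chain of $k$ lines. The case $k=1$ is trivial. We pass from $k$ to $k+1$.

Let $\ell$ be maximal, and take a point of $U$ where $f=\ell$. Within $U$, we have $f\le\ell$ to its right and $f\ge\ell$ to its left. Otherwise the graph would leave or reach $\ell$ along a line of larger slope. For a minimal line the inequalities are reversed. It follows that each maximal or minimal line carries only one of the edges. It also follows, by comparing the two lines over their edges, that each maximal line crosses each minimal line other than itself over $U$.

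Therefore one of these two sets of lines has at most $\sqrt{2Me}+1$ members. Delete their edges. For $C_{k+1}$ large, at least $e/2$ edges remain, in at most $n=\sqrt{2Me}+2$ runs. The runs with at least $e/(4n)$ edges contain at least $e/4$ edges in all. So some run has $e'\ge e/(4n)\ge(4M)^{C_k}$ edges and at most $4Me'$ crossings over it.

By induction this run supplies a chain of $k$ lines. Either none of them is maximal or none is minimal, so the chain extends. ■

## 4. THREE DIRECTIONS

In Sections 4–6 we fix $0<c\le1/100$ and put

$$\Lambda=\log p,\qquad K=2^{\Lambda^c},\qquad R=\Lambda^c\log\Lambda,\qquad \Xi=\Lambda^{2/3}.$$

**Standing assumption.** *The function $f$ has at least $p^2/K$ corners, and $p$ is sufficiently large in terms of $c$.*

The implied constants do not depend on $c$. Note that $K^{O(\log\Lambda)}=2^{O(R)}$. Our first goal is a doubling property for the crossings along a line.

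**Lemma 4.1.** *There are $K_0=K^{O(1)}$ and a family $\mathcal U$ of at least $p^2/K_0$ bounded open intervals with disjoint closures, with the following property. Each $U\in\mathcal U$ has three lines $\ell_1(U),\ell_2(U),\ell_3(U)$ that carry edges lying over $\overline U$ and cross pairwise over $U$. Each of these lines $\ell$ satisfies*

$$N_\ell(x,|U|)\le K_0,\qquad N_\ell(x,2r)\le K_0\max\{1,N_\ell(x,r)\}\qquad(x\in\overline U,\ r>0). \tag{4.1}$$

*Proof.* Put $e=\lceil(3K)^{C_{33}}\rceil$ and $W=3Ke$. Runs of $e$ bounded edges, with one edge skipped between runs, give at least $p^2/W$ intervals. At least $p^2/(2W)$ of them have at most $W$ crossings over them. Lemma 3.2 gives 33 pairwise crossing lines for each of these.

Order all lines by slope and divide them into $q=\lceil12W\rceil$ consecutive classes of size at most $2p/q$. At most $p^2/q$ pairs lie within a class. By Lemma 2.1, there are at most $2p^2/q$ pairs in which one line, as a member of its class, is $q^{-2}$-sparse on the other. Discard the intervals whose 33 lines include a pair of either kind. A pair crosses over at most one interval, so at least $p^2/(4W)$ intervals remain.

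Fix a remaining interval $U$ and split its lines into three groups of eleven. It suffices to find a line satisfying (4.1) in each group. Let $s_1<\dots<s_{11}$ be the slopes in a group. The shortest of the four intervals between $s_2,s_4,\dots,s_{10}$ has two of the others on one side. By reflection we may assume that it is $[s_j,s_{j+2}]$ with $j\in\{2,4\}$. Then $s_{j+2}-s_j\le(s_{10}-s_j)/3$. Let $\ell$ and $\ell^*$ be the lines with slopes $s_j$ and $s_{10}$, and measure abscissae from their crossing.

Apply non-sparseness to the interval $[0,r]\cup U$. It shows that at least $q^{-2}N_\ell([0,r])-W$ lines from the class of $s_{j+1}$ cross $\ell$ over $[0,r]$. Their slopes lie in $(s_j,s_{j+2}]$. By (2.1) they cross $\ell^*$ over $[-r/2,0]$.

Likewise, at least $q^{-2}N_{\ell^*}([-r/2,0])-W$ lines from the class of $s_{11}$ cross $\ell^*$ over $[-r/2,0]$. By (2.1) they cross $\ell$ over the same interval. All these values of $N$ are at least $1$. So, with $K_1=q^4(W+1)^2$,

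$$N_\ell([0,r])\le K_1N_\ell([-r/2,0]),\qquad N_\ell([-r,0])\le K_1N_\ell([0,r/2]),$$

the second inequality being proved in the same way. In particular, $N_\ell(0,2r)\le2K_1N_\ell(0,r)$.

One of $[0,|U|/4]$ and $[-|U|/4,0]$ lies in $U$, and so has at most $W$ crossings over it. The displayed inequalities then give $N_\ell(0,5|U|)\le K^{O(1)}$. This proves the first part of (4.1), and the second part for $r\le2|U|$. For larger $r$,

$$N_\ell(x,2r)\le N_\ell(0,4r)\le(2K_1)^3N_\ell(0,r/2)\le(2K_1)^3N_\ell(x,r).\qquad ■$$

Doubling forces the slopes to cluster.

**Lemma 4.2.** *After a linear change of coordinates preserving the vertical direction, there are unit vectors $e_1,e_2,e_3$ with sum zero and at least $p^22^{-O(R)}$ intervals $U\in\mathcal U$ for which each $\ell_i(U)$ makes an angle $O(1/\Lambda)$ with $e_i$.*

*Proof.* Regard slopes as points of the projective line. For distinct $s,s',s''$ put

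$$\Theta(s;s',s'')=\Big\{t:\ e^{-1/\Lambda}\le\frac{(t-s')(s-s'')}{(t-s'')(s-s')}\le e^{1/\Lambda}\Big\}.$$

This is a ball about $s$ in the Hilbert metric of the arc that has ends $s',s''$ and contains $s$. It shrinks when that arc shrinks. Let $\Theta_i(U)$ be this set when $s$ is the slope of $\ell_i(U)$ and $s',s''$ are the other two slopes. Call $U$ *bad for $i$* if $\Theta_i(U)$ contains the slopes of fewer than $p2^{-AR}$ lines, where $A$ is a large absolute constant.

We claim that at most a quarter of the intervals are bad for a given $i$. Suppose not. For a line $\ell$, let $t_\ell$ be the number of bad intervals with $\ell_i(U)=\ell$. In each of them, the other two lines are obtained by turning $\ell$ counterclockwise through angles $0<\phi'<\phi''<\pi$. Take $\ell'$ among the first lines of the $\lfloor t_\ell/3\rfloor$ intervals with smallest $\phi'$. Take $\ell''$ among the second lines of the $\lfloor t_\ell/3\rfloor$ intervals with largest $\phi''$. Some bad $U$ belongs to neither collection, and the set $\Theta$ of the triple $(\ell;\ell',\ell'')$ lies in $\Theta_i(U)$.

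There are $\sum_\ell\lfloor t_\ell/3\rfloor^2\ge p^3K^{-O(1)}$ such triples. So some pair $(\ell',\ell'')$ occurs with $n\ge pK^{-O(1)}$ lines $\ell$. Measure abscissae from $\ell'\cap\ell''$, and let $\ell$ cross $\ell'$ and $\ell''$ over $u$ and $v$. Discard the $\lceil n/4\rceil$ lines with smallest $|u|$, and do the same for $|v|$.

For the remaining lines $N_{\ell'}(u,2|u|)\ge n/4$. Put $\zeta=1/(20\Lambda)$. By (4.1), we have $u\ne0$ and $N_{\ell'}(u,\zeta|u|)\ge p2^{-O(R)}$. A maximal disjoint family of the intervals $[u-\zeta|u|,u+\zeta|u|]$ therefore has at most $2^{O(R)}$ members. Group the lines by a member that their interval meets. Within a group, the ratio of two values of $u$ lies in $[e^{-6\zeta},e^{6\zeta}]$.

Do the same for $v$. We obtain $p2^{-O(R)}$ lines for which the values of $v/u$ agree up to a factor $e^{1/\Lambda}$. By (2.1), all their slopes lie in the set $\Theta$ of any one of them. This is a contradiction for $A$ large, and the claim follows.

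Thus a quarter of the intervals are bad for no $i$. Mark the first line in slope order and every $\lfloor p2^{-AR}\rfloor$-th line after it. For these intervals each $\Theta_i(U)$ contains a marked slope. Keep $p^22^{-O(R)}$ intervals with the same three marked slopes.

Fix unit vectors $e_i$ with sum zero, and let $T_U$ be a linear map taking the direction of each $\ell_i(U)$ to that of $e_i$. Every $T_U$ takes the marked directions to within $O(1/\Lambda)$ of the $e_i$. Hence, for a fixed kept interval $U_0$, the map $T_{U_0}T_U^{-1}$ moves all directions by $O(1/\Lambda)$. Apply $T_{U_0}$, followed by a rotation restoring the vertical direction. ■

Such a change of coordinates multiplies abscissae by a constant. It therefore preserves graphs, corners, and (4.1). We use the new coordinates from now on.

**Lemma 4.3.** *There are a set $P$ of at least $p^22^{-O(R)}$ corners and lines $\ell_i(z)$, for $z\in P$ and $i=1,2,3$, such that:*

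(a) *If $z\ne z'$ and $\ell_i(z)=\ell_i(z')$, then $z-z'$ makes an angle $O(1/\Lambda)$ with $\pm e_i$.*

(b) *At least three quarters of the points $z\in P$ satisfy $|P\cap B(z,2r)|\le2^{O(R)}|P\cap B(z,r)|$ for all $r>0$.*

*Proof.* Relabel so that $\pm e_1$ is within $30^\circ$ of the horizontal. For each interval $U$ from Lemma 4.2, let $z(U)$ be a corner on $\ell_1(U)$ over $\overline U$. All three lines of $U$ pass within $O(|U|)$ of $z(U)$.

Join $U$ to $U'$ if $|U'|\le|U|$ and $|z(U)-z(U')|\le\Lambda|U|$. In that case $\ell_2(U')$ and $\ell_3(U')$ cross $\ell_1(U)$ within $O(\Lambda|U|)$ of $z(U)$. These two lines determine $U'$, so (4.1) leaves $2^{O(R)}$ choices of $U'$ for each $U$. The resulting graph has average degree at most $2^{O(R)}$, and hence an independent set of size $p^22^{-O(R)}$. Let $P$ consist of the corresponding points, with their lines. Then

$$|z(U)-z(U')|\ge\Lambda\max\{|U|,|U'|\}$$

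for distinct points of $P$, and (a) follows.

For $z=z(U)$ with abscissa $x$, put $n(r)=\max\{1,N_{\ell_1(z)}(x,r)\}$. The second and third lines of any other point of $P\cap B(z,r)$ cross $\ell_1(z)$ within $O(r)$ of $z$. So, for an absolute constant $C$,

$$|P\cap B(z,r)|\le1+n(Cr)^2. \tag{4.2}$$

Put $\mathcal F_i=\{\ell_i(z):z\in P\}$. Discard $z$ if, for $i=2$ or $3$, the line $\ell_i(z)\in\mathcal F_i$ is $\theta$-sparse on $\ell_1(z)$. Also discard $z$ if some disc centered at $z$ contains fewer than $\theta$ times as many points of $P$ as crossings. By Lemma 2.1 and the Besicovitch theorem, $O(\theta p^2)$ points are discarded. This is at most $|P|/4$ for a suitable $\theta=2^{-O(R)}$.

For a remaining $z$ and $r\ge|U|$, at least $\theta n(r)$ lines from each of $\mathcal F_2$ and $\mathcal F_3$ cross $\ell_1(z)$ over $[x-r,x+r]$. They give $\theta^2n(r)^2$ crossings in $B(z,Cr)$. Hence

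$$n(r)^2\le2^{O(R)}|P\cap B(z,Cr)|. \tag{4.3}$$

By (4.1) this also holds for $r<|U|$. Now (4.2), (4.1), and (4.3), applied in that order, give (b). ■

## 5. GAUSSIAN NOISE AND DYADIC TREES

We next describe $P$ at all scales. Let $Z$ be uniform on $P$, and put $Y_t=Z+e^tG$ with $G$ as in Lemma 2.2. For $z\in P$ and $g\in\mathbb R^2$ define

$$\psi_z(g,t)=-\ln\Big(\frac1{|P|}\sum_{z'\in P}e^{-|\omega|^2/2-g\cdot\omega}\Big),\qquad\omega=e^{-t}(z-z').$$

After normalization, the summands give the conditional law of $Z$ given $Y_t=z+e^tg$. Write $\langle\cdot\rangle$ for the corresponding average. With $\nabla$ acting on $g$, differentiation gives $\nabla\psi_z=\langle\omega\rangle$, $\nabla^2\psi_z=-\operatorname{Cov}(\omega)$, and

$$\partial_t\psi_z=-\langle|\omega|^2+g\cdot\omega\rangle=\operatorname{tr}\nabla^2\psi_z-g\cdot\nabla\psi_z-|\nabla\psi_z|^2. \tag{5.1}$$

Put

$$D_z(t)=\min_{\alpha_0\in\mathbb R^2,\ \beta_0\in\mathbb R}\mathbb E\,|\nabla\psi_z(G,t)-\alpha_0+\beta_0G|^2.$$

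**Lemma 5.1.** *We have $\mathbb E\int_{\mathbb R}D_Z(t)\,dt=O(R)$.*

*Proof.* Write $\ell_i=\ell_i(Z)$ and consider the normalized estimation errors

$$\xi=e^{-t}\big(Z-\mathbb E(Z\mid Y_t)\big)=\nabla\psi_Z(G,t),\qquad\xi_i=e^{-t}\big(Z-\mathbb E(Z\mid Y_t,\ell_i)\big).$$

Let $\Sigma_i$ be the conditional covariance of $\xi_i$ given $(Y_t,\ell_i)$, and let $n_i$ be a unit normal to $e_i$. A variance is half the mean squared difference of two independent samples. So Lemma 4.3(a) gives $n_i\cdot\Sigma_in_i\le\varepsilon^2\operatorname{tr}\Sigma_i$ with $\varepsilon=O(1/\Lambda)$.

We have $\sum_i(e_i\cdot\xi)^2=\frac32|\xi|^2$ and $H(Z\mid\ell_i)\ge H(Z)-\ln p$. Orthogonality of conditional expectations and Lemma 2.2 give

$$\sum_i\int\mathbb E\big(e_i\cdot(\xi-\xi_i)\big)^2dt\le\tfrac32H(Z)-(1-\varepsilon^2)\sum_iH(Z\mid\ell_i)=O(R),$$

because $2\ln p-O(R)\le H(Z)\le2\ln p$.

For fixed $Z$ and $t$, regard $e_i\cdot\xi_i$ as a function of $G$. Its derivative in the direction $n_i$ is $-e_i\cdot\Sigma_in_i$, whose square is at most $2\varepsilon^2\operatorname{tr}(\Sigma_i^2)$. Let $h_i(e_i\cdot G)$ be its average over the coordinate $n_i\cdot G$. By the Poincaré inequality and Lemma 2.2, the quantity

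$$\widetilde D_z(t)=\sum_i\mathbb E\big(e_i\cdot\nabla\psi_z(G,t)-h_i(e_i\cdot G)\big)^2$$

satisfies $\mathbb E\int\widetilde D_Z=O(R+\varepsilon^2\Lambda)=O(R)$.

Fix $z$ and $t$. Since $\sum_ie_i=0$, we have $\mathbb E(\sum_ih_i(e_i\cdot G))^2\le3\widetilde D_z(t)$. Expand the $h_i$ in normalized Hermite polynomials. Different degrees are orthogonal. In degree $k$, the Gram matrix of the three polynomials has diagonal entries $1$ and off-diagonal entries $(-1/2)^k$. For $k\ge2$ its eigenvalues are at least $3/4$. For $k=1$ they are $3/2,3/2,0$, and the kernel is spanned by $(1,1,1)$.

Thus the $h_i$ are affine functions with a common slope, up to mean square error $O(\widetilde D_z(t))$. The identity $v=\frac23\sum_i(e_i\cdot v)e_i$ now gives $D_z(t)=O(\widetilde D_z(t))$. ■

Put $w_z(t)=\mathbb E|\nabla\psi_z(G,t)|^2$ and $\Phi_z(t)=\mathbb E\psi_z(G,t)$. By (5.1) and Gaussian integration by parts,

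$$\Phi_z'=-w_z,\qquad\Phi_z(-\infty)=\ln|P|,\qquad\Phi_z(+\infty)=0. \tag{5.2}$$

**Lemma 5.2.** *If $\int D_z=O(R)$, then there is a union $I_z$ of $O(R)$ bounded intervals such that*

$$|I_z|\le\ln p+O(\sqrt{R\Lambda}),\qquad\int_{\mathbb R\setminus I_z}w_z=O(R).$$

*Proof.* We drop the subscript $z$. The minimizer in $D$ has $\beta_0=-\frac12\mathbb E\operatorname{tr}\nabla^2\psi\ge0$. Write

$$\psi=\text{const}+\alpha_0\cdot g-\tfrac12\beta_0|g|^2+r,\qquad\mathbb Er(G)^2\le\mathbb E|\nabla r(G)|^2=D.$$

Fix smooth, radial, compactly supported functions $\chi_0,\chi_1$ such that $\mathbb E\chi_0(G)=0$, $\mathbb E[\chi_0(G)|G|^2]=-2$, and $\mathbb E[\chi_1(G)GG^{\mathsf T}]$ is the identity. Define $X(t)=(\alpha,\beta)$ by

$$\alpha=\mathbb E[\psi(G,t)\chi_1(G)G],\qquad\beta=\mathbb E[\psi(G,t)\chi_0(G)].$$

Then $X=(\alpha_0,\beta_0)+O(\sqrt D)$, and $X(t)\to0$ as $t\to\pm\infty$. With $\nu=|\alpha|^2+2\beta^2$ we have $\sqrt w=\sqrt\nu+O(\sqrt D)$.

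Insert the decomposition of $\psi$ into (5.1) and integrate against the test functions. Integrate the term $\operatorname{tr}\nabla^2r-g\cdot\nabla r$ by parts. Whenever $|X|\le3$, this gives

$$X'=\mathbf v(X)+O(\sqrt D+D),\qquad\mathbf v(\alpha,\beta)=\big((2\beta-1)\alpha,\ 2\beta(\beta-1)\big). \tag{5.3}$$

Let $\Omega=\{|\alpha|<2,\ -\frac12<\beta<\frac32\}$. Put $V=-(4-|\alpha|^2)\cos\pi\beta$ on $\Omega$ and $V=0$ elsewhere. This function is bounded and Lipschitz. On $\Omega$,

$$\Gamma:=-\nabla V\cdot\mathbf v=2\pi(4-|\alpha|^2)\,|\beta(\beta-1)\sin\pi\beta|+2|\alpha|^2\,|(2\beta-1)\cos\pi\beta|,$$

and $|\nabla V|^2=O(\Gamma)$. Set $\Gamma=0$ off $\Omega$. By (5.3), $(V\circ X)'\le-\Gamma(X)/2+O(D)$ almost everywhere. Hence $D^*=\Gamma(X)+D$ satisfies $\int D^*=O(R)$.

Suppose that $\nu\le2$. If $\beta<-1/4$, then $D$ is bounded below by a positive constant, since $\beta_0\ge0$. Otherwise $\beta^2(1-\beta)^2+(2\beta-1)^2|\alpha|^2=O(\Gamma)$. In both cases the squared distance from $X$ to $\{(0,0),(0,1)\}$ is $O(D^*)$. Consequently,

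$$\nu=O(D^*)\ \text{ if }\nu\le1,\qquad\big((\sqrt2-\sqrt\nu)^+\big)^2=O(D^*)\ \text{ if }\nu\ge\tfrac12. \tag{5.4}$$

Let $I_z$ be the union of those components of $\{\nu>1/2\}$ on which $\nu$ reaches $1$. Where $1/2\le\nu\le1$, (5.3) and (5.4) give $|\nu'|=O(1+D)=O(D^*)$. So there are $O(R)$ such components. Off $I_z$, (5.4) gives $w=O(D^*)$. Finally, by (5.2), (5.4), and the triangle inequality in $L_2(I_z)$,

$$\sqrt{2|I_z|}\le\Big(\int w\Big)^{1/2}+O(\sqrt R)\le\sqrt{2\ln p}+O(\sqrt R).\qquad ■$$

We now turn this into a covering statement. A **block** is a set of consecutive integers.

**Definition 5.3.** *Let $I\subseteq\mathbb Z$ be finite. A **dyadic tree** with **branching set** $I$ assigns to each point $z$ of a finite set, and to each **level** $t\in\mathbb Z$, a closed axis-parallel square $Q_t(z)\ni z$, subject to the following conditions.*

1. *For large $t$ there is only one square. For small $t$ the square $Q_t(z)$ determines $z$.*
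2. *If $t\in I$, then $Q_{t-1}(z)$ is one of the four quarters of $Q_t(z)$.*
3. *If $t\notin I$, then $Q_t(z)$ contains and determines $Q_{t-1}(z)$. The side shrinks by a factor of at least $2$, and by exactly $2$ if $\operatorname{dist}(t,I)\le\Lambda$.*

**Theorem 5.4.** *Under the standing assumption, some set of at least $p^22^{-\Xi}$ corners has a dyadic tree whose branching set $I$ consists of $O(R)$ blocks and satisfies $\Lambda-\Xi\le|I|\le\Lambda+\Xi$.*

*Proof.* At least half of the points $z\in P$ satisfy both Lemma 4.3(b) and the hypothesis of Lemma 5.2. For such a point put $b(t)=\ln(|P|/|P\cap B(z,e^t)|)$. Then

$$b(t+\ln\Lambda)-3\le\Phi_z(t)\le b(t)+1. \tag{5.5}$$

For the upper bound, keep only the summands with $|\omega|\le1$ and use Jensen's inequality. For the lower bound, use $-g\cdot\omega\le|g|^2+|\omega|^2/4$ and $e^{-\Lambda^2/4}\le1/|P|$.

List the components of $I_z$ from right to left as $(s_j,t_j)$, $1\le j\le k$. Put $L_j=\lceil\log(\Lambda e^{t_j-s_j})\rceil$. Let $m_j$ be the largest power of two not exceeding $|P\cap B(z,\Lambda e^{t_j})|$, and put $m_{k+1}=1$. These data take $\Lambda^{O(R)}$ values. Keep the points with the most frequent data. Decreasing $k$ if necessary, assume that $m_j>1$ for $j\le k$.

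Let $\varrho_j(z)>0$ be the least radius of a disc about $z$ containing at least $m_j$ points of $P$. This is a $1$-Lipschitz function of $z$. By Lemma 5.2, (5.2), and (5.5), the kept points satisfy

$$\sum_jL_j\le\Lambda+O(\sqrt{R\Lambda}),\qquad|P|\le2^{O(R)}m_1,\qquad|P\cap B(z,2^{-L_j}\varrho_j(z))|\le2^{O(R)}m_{j+1}. \tag{5.6}$$

A *$j$-node* is a set of kept points together with an axis-parallel square containing it, whose side is a power of two and is at most $\varrho_j(z)$ for all $z$ in the set. We use the following selection rule.

- *If the discs $B(z,\varrho_j(z)/40)$, $z\in A$, together contain at most $2^{O(R)}m_j$ points of $P$, then some $j$-node consists of at least $2^{-O(R)}|A|$ points of $A$.*

Indeed, each disc contains $2^{-O(R)}m_j$ points or more, by Lemma 4.3(b). So a maximal disjoint family has at most $2^{O(R)}$ members. If the disc of $z$ meets the member centered at $z_*$, then $|z-z_*|\le\varrho_j(z_*)/16$. All such $z$ fit in a square whose side is a power of two in $[\varrho_j(z_*)/8,\varrho_j(z_*)/4]$. Take the most frequent $z_*$.

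The rule and (5.6) give a $1$-node. Given a $j$-node, cut its square into $4^{L_j+2}$ equal cells, of diameter $d$, and assign each of its points to one cell. If $j=k$, each cell has at most $2^{O(R)}$ points, and we keep one.

Let $j<k$. If $\varrho_{j+1}(z)\ge40d$ for some point of a cell, then the cell is a $(j+1)$-node. Otherwise the discs $B(z,\varrho_{j+1}(z)/40)$ of its points lie within $2d$ of any one of these points. By (5.6) the rule gives a $(j+1)$-node. Shrink or slide its square so that it lies in the cell.

Altogether we retain a fraction $2^{-O(R^2)}$ of the points. For each survivor and each $j<k$, let $2^{g_j}$ be the ratio of the side of its cell to the side of its $(j+1)$-node. At the cost of another factor $\Lambda^{O(R)}$, make the numbers $\min\{g_j,\lceil3\Lambda\rceil\}$ the same for all points.

Let $I$ consist of blocks of lengths $L_j+2$, from right to left, separated by gaps of these lengths. Fill in nested squares by successive halving. When $g_j>\lceil3\Lambda\rceil$, do the additional shrinking at the middle level of the gap. This is a dyadic tree. Since $R^2+R\log\Lambda+\sqrt{R\Lambda}=o(\Xi)$, it has at least $p^22^{-\Xi}$ points and $|I|\le\Lambda+\Xi$. It has at most $4^{|I|}$ points, so $|I|\ge\Lambda-\Xi$. ■

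## 6. STEEP LINES

Fix the tree of Theorem 5.4. Let $\rho=O(R)$ be the number of blocks of $I$, and put $a(t)=|I\cap(-\infty,t]|$. The longest block has length at least $\Lambda^{0.95}$.

Let $t<t'$, and suppose that $b$ blocks meet $(t,t']$. Fix a constant $C\ge1$ and a square of level $t'$. Its descendants $Q$ of level $t$ satisfy the following bounds.

- **(T1)** There are at most $4^{a(t')-a(t)}$ of them.
- **(T2)** A given line meets $CQ$ for at most $2^{a(t')-a(t)+O(b)}$ of them.
- **(T3)** A given point lies in $CQ$ for at most $2^{O(b)}$ of them.

Within one block these are facts about a square grid. They multiply across blocks, because $Q\subseteq Q'$ implies $CQ\subseteq CQ'$.

The next lemma exploits the fact that the points of the tree lie on a graph.

**Lemma 6.1.** *Let $S$ be a real number and $t_0,L$ integers such that*

$$\Xi\le S\le\Lambda^{0.9},\qquad20\Xi\le L\le\Lambda,\qquad a(t_0)\le S,\qquad a(t_0+L)-a(t_0)\ge\tfrac34L. \tag{6.1}$$

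*Then there are a level $u$ with $a(u)=O(S)$ and at least $p^22^{-O(S)}$ squares $Q$ of level $u$, each having two lines $\lambda(Q),\lambda'(Q)$ that cross in $3Q$ at an angle at most $2^{-L/4}$.*

*Proof.* Let $n$ be the number of squares of level $t_0$, and choose a representative point of the tree for each. We have

$$n\ge p^22^{-\Xi}4^{-a(t_0)}\ge4^{|I|-a(t_0)}2^{-3\Xi}.$$

Cut each square of level $t_0+L$ into $\lceil2^{5L/4}\rceil$ equal vertical strips. Assign each representative to a strip of its ancestor. By (T1) and (6.1), the number of strips is at most $4^{|I|-a(t_0)}2^{1-L/4}\le n/32$. So at least half of the representatives belong to strips with more than 16 representatives.

Let $z$ be one of these, and let $\sigma$ be the side of $Q_{t_0}(z)$. Its strip has width at most $2^{-L/4}\sigma$. The representatives in the strip lie in non-overlapping squares of side $\sigma$. Hence one of them, $z'$, differs from $z$ in height by more than $\sigma$.

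Call an edge *steep* if its slope exceeds $2^{L/4}$ in absolute value. Following the graph from $z$ toward $z'$, we must meet a steep edge. The first one begins at a corner in $3Q_{t_0}(z)$. By (T3), this gives at least $n2^{-O(\rho)}\ge p^22^{-4S}$ distinct steep edges, attached to distinct squares of level $t_0$.

Choose $u$ with $a(u)=\lceil7S\rceil$. Label each of these edges by its line and by the level-$u$ ancestor $Q$ of its square. By (T2) there are at most $p\,2^{|I|-7S+O(\rho)}\le p^22^{-5S}$ labels. So at least half of the edges share their label with another edge. By (T1), at least $p^22^{-O(S)}$ squares $Q$ occur in repeated labels.

For such a square, two distinct steep edges lie on one line $\lambda$, and each has an endpoint in $3Q$. Take a maximal interval between these edges on which the graph is off $\lambda$. The graph leaves and rejoins $\lambda$ at points of $3Q$, once along a line of larger slope and once along a line of smaller slope. One of these two lines is steep with the same sign of slope as $\lambda$. Take it as $\lambda'$. ■

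Many crossings at a small angle force $I$ to be nearly invariant under a translation. In the following proof entropy is measured in bits.

**Lemma 6.2.** *There is an absolute positive integer $C_0$ with the following property. Under (6.1), there is an integer $\delta$ with $L/5\le\delta\le C_0S$ such that $m(t)=a(t+\delta)-a(t)$ satisfies*

$$\sum_{t\in\mathbb Z}|m(t+\delta)-m(t)|\le C_0\,\delta S.$$

*Proof.* Let $Z$ now be uniform on any subfamily of $p^22^{-O(S)}$ squares from Lemma 6.1. Write $Z_t$ for its ancestor of level $t\ge u$, and put $\lambda=\lambda(Z)$ and $\lambda'=\lambda'(Z)$. For $u\le t<t'$ define

$$d(t,t')=a(t')-a(t)-H(Z_t\mid Z_{t'},\lambda).$$

Define $d'$ in the same way using $\lambda'$. By the chain rule, $d$ is additive over consecutive intervals. By (T2), $d(t,t')\ge-O(b)$. Moreover, $d(u,\infty)\le|I|-H(Z)+\Lambda=O(S)$. The same holds for $d'$. So, for any $O(\rho)$ disjoint intervals $(t,t']$ above $u$,

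$$\sum d(t,t')\le O(S),\qquad\sum d'(t,t')\le O(S). \tag{6.2}$$

Given $t'$, let $Z^*$ be a conditionally independent copy of $Z$ given $(Z_{t'},\lambda')$. For $u\le t_1,t_2\le t'$, the chain rule and further conditioning on $Z$ give

$$H(Z_{t_1},Z^*_{t_2}\mid Z_{t'},\lambda)\ge H(Z_{t_1}\mid Z_{t'},\lambda)+H(Z_{t_2}\mid Z_{t'},\lambda'). \tag{6.3}$$

*Step I: the angles are not too small.* Put $h=\lceil AS\rceil$ with $A$ a large absolute constant. Suppose that at least half of the squares have angle at most $2^{-h}$, and let $Z$ be uniform on these. Let $(t,t']$ be the top $h$ levels of the longest block, so that $t>u$. By (6.2) and (6.3),

$$H(Z,Z^*\mid Z_{t'},\lambda)\ge2a(t')-O(S).$$

The line $\lambda'$ meets $3Z^*_t$, and it crosses $\lambda$ in $3Z_{t'}$ at an angle at most $2^{-h}$. So $\lambda$ meets a bounded dilate of $Z^*_t$. By (T1) and (T2), $H(Z^*\mid Z_{t'},\lambda)\le h+2a(t)+O(1)$.

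Furthermore, $Z^*$ and $\lambda$ determine the point $\lambda\cap\lambda'$. By (T3) this leaves $2^{O(\rho)}$ values of $Z$. Hence

$$H(Z,Z^*\mid Z_{t'},\lambda)\le2a(t')-h+O(\rho),$$

which is a contradiction for $A$ large.

We can therefore pass to $p^22^{-O(S)}$ squares whose angles lie in $[2^{-\delta-1},2^{-\delta}]$, for one integer $\delta\in[L/5,h]$. At a further cost of $2^{O(S)}$, we may assume that $\lambda'$ is within $2^{-2\delta}$ of a fixed direction. Let $Z$ be uniform on these squares.

*Step II: each increase of $m$ costs entropy.* Let $t\ge u$ satisfy $m(t+\delta)>m(t)$. Put $t'=t+2\delta$, and let $b$ blocks meet $(t,t']$. This interval meets $I$ and has length at most $\Lambda$, so sides halve exactly at all its levels. Fix $Z_{t'}$ and $\lambda$, and rescale so that $Z_{t'}$ has side $1$.

As in Step I, $\lambda$ meets a bounded dilate of $Z^*_{t+\delta}$. By (T1) and (T2), $Z^*_t$ has at most $2^{m(t+\delta)+2m(t)+O(b)}$ values.

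Once $Z^*_t$ is known, $\lambda'$ is known to within $O(2^{-2\delta})$ throughout $3Z_{t'}$. Its angle with $\lambda$ is at least $2^{-\delta-1}$, so the point $\lambda\cap\lambda'$ is known to within $O(2^{-\delta})$. By (T3) this leaves $2^{O(b)}$ values of $Z_{t+\delta}$. Thus (6.3) gives

$$H(Z_{t+\delta}\mid Z_{t'},\lambda)+H(Z_t\mid Z_{t'},\lambda')\le m(t+\delta)+2m(t)+O(b).$$

Equivalently,

$$m(t+\delta)-m(t)\le d(t+\delta,t')+d'(t,t')+O(b).$$

*Step III: summation.* Restrict $t$ to one residue class modulo $2\delta$. The intervals $(t,t']$ of Step II are then disjoint. Each contains the first element of a block, so there are at most $\rho$ of them. By (6.2), their total contribution to $\sum(m(t+\delta)-m(t))^+$ is $O(S)$. The terms with $t<u$ contribute at most $a(u+2\delta)=O(S)$.

Now sum over the $2\delta$ classes. The differences $m(t+\delta)-m(t)$ add up to zero, so their negative parts have the same sum as their positive parts. ■

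## 7. THE LENGTH OF A RIESZ ESTIMATOR

It remains to see that a set with few blocks cannot obey Lemma 6.2.

**Theorem 7.1.** *There is an absolute constant $c>0$ such that, for all large $p$, every continuous piecewise linear $f\colon\mathbb R\to\mathbb R$ with at most $p$ components has fewer than $p^22^{-(\log p)^c}$ corners.*

*Proof.* Put $y=25(C_0+9)^2$ and $k=24y^2$. Choose $0<\eta\le1/4$ with $k^{-\eta}>1-1/(8y)$, and put $c=\eta/40$. Suppose that the standing assumption holds with this $c$, and let $I$, $a$, $\rho$ be as in Section 6. For large $p$ we have $\rho\le\Lambda^{\eta/20}$.

Identify $I$ with $\bigcup_{t\in I}(t-1,t]$, so that $a$ is extended by linear interpolation. For a bounded measurable $A\subseteq\mathbb R$ put

$$\sigma_A(h)=|\{t\in A:t+h\notin A\}|,\qquad F_A(x)=\frac1x\int_0^x\sigma_A(h)\,dh.$$

The function $\sigma_A(h)$ is half the $L_1$ distance between $\mathbf 1_A$ and its translate, so it is even and subadditive. Hence

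$$F_A(nx)\le nF_A(x)\quad(n\in\mathbb N),\qquad\sigma_A(h)\le3F_A(x)\quad(0\le h\le x). \tag{7.1}$$

The second inequality follows by averaging $\sigma_A(h)\le\sigma_A(h')+\sigma_A(h-h')$ over $h'\in[0,x]$.

Write $\sigma=\sigma_I$ and $F=F_I$. Clearly $\sigma(h)\le\rho h$. For $0<h\le\Lambda^{0.9}$, every progression with difference $h$ meets the longest block and later leaves $I$, so $\sigma(h)\ge h$. Thus $x/2\le F(x)\le\rho x/2$ for $x\le\Lambda^{0.9}$.

Let $\Delta$ minimize $F(x)x^{\eta-1}$ over the integers in $[\Lambda^{0.7},\Lambda^{0.9}]$, and put $F_0=F(\Delta)$. Comparison with the least such integer gives $\Delta\le2\Lambda^{0.75}$. Hence $\Xi\le F_0\le\Lambda^{0.8}$. By minimality,

$$F(x)\ge(x/\Delta)^{1-\eta}F_0\qquad\text{for integers }x\in[\Delta,\Lambda^{0.9}]. \tag{7.2}$$

Put $L=y\Delta$. Let $t_0$ be the least integer with $a(t_0+L)-a(t_0)\ge3L/4$. It exists because some block is longer than $L$. We claim that $a_0:=a(t_0-1)\le F_0$.

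For every real $t\le t_0-1$, we have $t+yh\notin I$ for at least a quarter of the $h\in[0,\Delta]$. If also $t\in I$, then for such $h$ there is $0\le j<y$ with $t+jh\in I$ and $t+(j+1)h\notin I$. So the set $I'=I\cap(t_0-1+L,\infty)$ satisfies $F_{I'}(\Delta)\le F_0-a_0/(4y)$. If $a_0>F_0$, then (7.1) and $L\le2yF_0$ give

$$F(k\Delta)\le a_0+L+kF_{I'}(\Delta)\le\Big(k+2y+1-\frac k{4y}\Big)F_0\le k\Big(1-\frac1{8y}\Big)F_0.$$

This contradicts (7.2) and proves the claim.

Now (6.1) holds with $S=F_0+1\le2F_0$. Take $\delta$ and $m$ from Lemma 6.2, and put $n=\lceil\delta/\Delta\rceil$. Then $y/5\le n\le C_0\rho+1$. By (7.1) and subadditivity, $\sigma(h)\le3nF_0$ for $0\le h\le\delta$.

The function $\varphi(t)=m(t)/\delta$ is the average of $\mathbf 1_I$ over $[t,t+\delta]$. Therefore $\|\varphi-\mathbf 1_I\|_1\le6nF_0$. It is linear between consecutive integers, so Lemma 6.2 gives $\|\varphi(\cdot+\delta)-\varphi\|_1\le2C_0F_0$. Write any $h\in[0,n\delta]$ as a multiple of $\delta$ plus a remainder. The triangle inequality gives $\sigma(h)\le(C_0+9)nF_0$, and so

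$$F(n\delta)\le(C_0+9)\,nF_0.$$

On the other hand, $n^2\Delta/2\le n\delta\le\Lambda^{0.9}$. Thus (7.2) gives $F(n\delta)\ge\frac12n^{3/2}F_0$. It follows that $n\le4(C_0+9)^2<y/5$, a contradiction. ■

Our main result now follows.

**Theorem 7.2.** *There are absolute constants $c,C>0$ such that the following hold for all large $p$.*

1. *Every continuous piecewise linear $f\colon\mathbb R\to\mathbb R$ with at most $p$ components $f_i$ has a representation*
$$f=\bigvee_{j\in J}\bigwedge_{i\in E_j}f_i\qquad\text{with}\qquad|J|\le p^2\,2^{-(\log p)^c}.$$
2. *For some such $f$, every representation of this form has $|J|\ge p^2\,2^{-C\sqrt{\log p}}$, even if arbitrary affine functions are allowed in place of the components.*

*Proof.* (1) Combine Theorem 7.1 with Lemma 3.1, and decrease $c$ slightly.

(2) Balogh et al. (2004) construct a monotone path with $p^22^{-O(\sqrt{\log p})}$ turns in an arrangement of at most $p$ lines. Extend its end segments and regard it as the graph of a function $f$. Replacing $f$ by $-f$ if necessary, at least half of its corners are concave. Now apply Lemma 3.1. ■

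We end with some consequences. Part (b) bounds the number of distinct functions among which the second stage of the algorithm `RIESZVAR(i)` of Aliprantis et al. (2004) chooses when there is one regressor.

**Corollary 7.3.** *There is an absolute constant $c>0$ such that, for large $p$ and $M=p^22^{-(\log p)^c}$, the following hold.*

(a) *A monotone path in an arrangement of $p$ lines has at most $M$ segments.*

(b) *The lattice generated by $p$ affine functions of one variable has at most $2^M$ elements.*

(c) *If $f\colon\mathbb R^m\to\mathbb R$ is continuous and piecewise linear with at most $p$ components, then its restriction to any line has at most $M$ pieces.*

(d) *For $p$ points in general position in the plane, an antichain of subsets cut off by half-planes has at most $M$ members.*

*Proof.* Parts (a) and (c) are instances of Theorem 7.1. A member of the lattice in (b) is determined by the sequence of components along its edges. So the lattice has at most $(p+1)^{\kappa+1}$ elements, where $\kappa$ is the bound of Theorem 7.1. For (d), Pinchasi and Rote (2009, Section 2) show that an antichain of size $g$ yields a monotone path with at least $g/2-2$ segments in an arrangement of $p$ lines. In each case a smaller $c$ absorbs the extra factors. ■
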